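# The lead of the default class is the threshold for exhaustive search in the agnostic approximation of monomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nock and Nielsen proved that it is hard to find a monomial whose gain over the default class approaches the best possible gain, for any fixed default error in $(0,1/2)$. We ask how coarse an approximation must be before the $2^n$ cost of exhaustive search can be avoided. The answer does depend on the default class. Suppose that, among $m$ examples, the negative ones outnumber the positive ones by $D=m^\beta$. For every $\epsilon>0$, ratio $O((n+D)m^\epsilon)$ can be reached in time $B^n\mathrm{poly}(m,n)$ for some $B<2$. Reaching ratio $Dm^{-\epsilon}$ in such time would give the same speed-up for the satisfiability of CNF formulas with $N$ variables and clauses of width $N^\theta$, for every $\theta<1$. If no such speed-up exists, then the best ratio achievable in time $m^k\mathrm{poly}(n)$ is $2^{(1+o(1))n/k}$ as $k$ grows. The lower bounds hold with uniform weights and distinct observations.

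*Keywords:* Agnostic learning; Monomials; Exponential-time approximation; Class imbalance

## 1. Introduction

Let $LS$ be a learning sample of $m$ distinct observations from $\{0,1\}^n$, each labeled positive or negative, with uniform weights. Let $\mathcal M$ be the class of monomials, that is, conjunctions of literals. We suppose that the default (majority) class is negative. Its *lead* $D\ge0$ is the number of negative examples minus the number of positive ones, so that its error is

$$\mu_*(LS)=\frac12-\frac{D}{2m}.$$

The *gain* $g(h)$ of a monomial $h$ is the number of positive examples that satisfy $h$, minus the number of negative examples that do. Thus $err_h(LS)=\mu_*(LS)-g(h)/m$. Let $g_*$ be the largest gain and $err_*(LS)$ the smallest error. Following Nock and Nielsen [11], we say that $h$ achieves ratio $\rho$ if

$$err_h(LS)\le\frac1\rho\,err_*(LS)+\Bigl(1-\frac1\rho\Bigr)\mu_*(LS),\qquad\text{that is,}\qquad g(h)\ge\frac{g_*}{\rho}.\tag{1}$$

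Two algorithms are immediate. Memorizing one positive example gains 1, which achieves ratio $m$. Exhaustive search achieves ratio 1 in time $2^nm\,\mathrm{poly}(n)$: for each example, a subset-sum transform gives the gains of the $2^n$ monomials that it satisfies.

Earlier lower bounds leave much room between the two. Feldman [5] proved that it is NP-hard to reach error $1/2-\epsilon$ even when $err_*(LS)\le\epsilon$, and this was extended to halfspaces as hypotheses in [6]. In terms of (1), these NP-hardness results exclude constant ratios. Nock and Nielsen [11] exclude every ratio polynomial in $n$. Under a stronger assumption they exclude ratio $2^{n^K}$, where their proof gives some $K<1/4$, and they observe that this may not be far from the trivial $2^n$. Their self-improving reduction multiplies the number of variables by $d$ in order to raise the ratio to the power $d$. Its instances can be solved by a search over $n/d$ variables, so they cannot tell whether exhaustive search is needed.

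One might expect the running time to fall steadily as the ratio grows. This happens for Max-Independent-Set, the starting point of [11]: splitting the vertices into $\rho$ parts gives ratio $\rho$ in time about $2^{n/\rho}$. For every monotone subset minimization problem, too, any constant ratio above 1 lowers the base of the exponential [4].

We show that monomials have a threshold instead, located at the lead of the default class:

- at ratio $O((n+D)m^\epsilon)$, exhaustive search can be beaten by an exponential factor;
- at ratio $Dm^{-\epsilon}$, it cannot be beaten unless it can also be beaten for CNF satisfiability with very wide clauses;
- for any fixed rational $\mu_*(LS)\in(0,1/2)$, this lower bound covers all ratios up to $m^{1-\epsilon}$, leaving essentially nothing between memorizing one example and searching exhaustively;
- the polynomial-time inapproximability ratio $2^{n^K}$ extends to every $K<1$, unless 3-SAT can be solved in randomized time $2^{N^\eta}$ for some $\eta<1$.

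The lower bounds come from creating a gap of nearly $D$ while adding only an $\epsilon$ fraction of new variables. To our knowledge, neither side of this threshold was previously known.

Section 2 gives the model and the complexity assumption. Section 3 contains the reductions, the algorithm and their consequences, and Section 4 concludes. The longer proofs are in the Appendix.

## 2. Agnostic approximation in exponential time

Logarithms are in base 2 unless otherwise indicated. Algorithms may be randomized, with success probability at least $2/3$.

**Definition 1.** Let $B\ge1$. The class $\mathcal M$ is *$(B,\rho)$-approximable* on a family of samples if some algorithm, given a sample of the family, outputs a monomial satisfying (1) in time $B^n\mathrm{poly}(m,n)$.

Exhaustive search shows that $\mathcal M$ is $(2,1)$-approximable. We compare its base with that of satisfiability. Let $\sigma\in[0,1]$ be the infimum of the numbers $s\geq 0$ such that, for every $\theta<1$, the satisfiability of CNF formulas with $N$ variables and distinct clauses of width at most $N^\theta$ can be decided in time $O(2^{sN})$. Our lower bounds are unconditional statements in terms of $\sigma$. They meet the upper bounds under the assumption

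$$\sigma=1.\tag{2}$$

The width matters here. Subexponential algorithms for every *fixed* width were announced in 2026, refuting the Exponential Time Hypothesis and its strong form (see the accounts in [1,10]). We use neither hypothesis. Assumption (2) allows polynomial width and superpolynomially many clauses, and we know of no algorithm that contradicts it. By Schuler's width reduction [13], it follows from the assumption that base 2 is optimal for polynomial-size CNF formulas of unrestricted width.

## 3. Main result

The lower bound takes three reductions. The first turns a formula into a hitting set instance with a small constant gap. The second turns this gap into a very large gap between gains, on essentially the same variables. The third positions the default class. We then give the algorithm for the other side of the threshold. Throughout, $N$ is sufficiently large in terms of all constants.

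### 3.1. First reduction: A small gap

A *hitting set* of a family $\mathcal C$ is a set that meets every member of $\mathcal C$.

**Lemma 2.** *For all $0<\theta<\theta_1<1$ and $\epsilon>0$, there are $\gamma>0$ and a deterministic algorithm with the following properties. Given a CNF formula $\phi$ with $N$ variables and width at most $N^\theta$, it builds in time $2^{O(N^{\theta_1})}$ a nonempty family $\mathcal C$ of subsets of $\{1,\dots,n_0\}$, where $N\le n_0\le(1+\epsilon)N$. Moreover:*

- *if $\phi$ is satisfiable, then $\mathcal C$ has a hitting set of size $n_0/2$;*
- *otherwise, every hitting set has size greater than $(1/2+\gamma)n_0$.*

(Proof in Appendix A.1.) The proof combines the encoding of blocks of variables by sets of fixed size, as in [2], with the lifted codes of Guo, Kopparty and Sudan [7]. Codes have previously been used to create gaps for covering problems in [8,9].

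### 3.2. Second reduction: Improving the gap in place

Let $p\in(0,1/2)$ be a parameter, and put

$$L=\log\frac1p,\qquad r=\frac{\gamma pn_0}{4},\qquad M=\bigl\lfloor2^{r(L-1/2)}\bigr\rfloor,\qquad \kappa=\frac{1-p/2}{1-p}.$$

Note that $\kappa\ge1+p/2\ge2^{p/2}$. Section 3.3 will choose $p$ so that

$$L\ge2+4/\gamma\qquad\text{and}\qquad N^{\theta_1}=o(r).\tag{3}$$

Observations have $n_0$ *main* variables and at most $n_0$ *tag* variables. Let $\pi_p$ be the distribution under which the main variables are independently 0 with probability $p$, and the tag is uniformly random. We draw independently:

- $M$ positive examples from $\pi_p$;
- $\lceil M\kappa^{-n_0/2}/4\rceil$ *soft* negative examples from $\pi_{p/2}$;
- for each $C\in\mathcal C$, $\lceil2^rM\rceil$ *hard* negative examples, drawn from $\pi_p$ and then set to 0 on $C$.

Hard examples penalize monomials whose positive literals do not form a hitting set. Soft examples penalize those with too many positive literals. A monomial can escape the latter penalty with negative literals, but it needs so many that almost no positive example still satisfies it.

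Since $|\mathcal C|=2^{o(r)}$, there are at most $2^{r(L+1)}$ examples. Most of them are negative.

**Lemma 3.** *Let $A=\lceil8n_0/r\rceil$. With probability $1-o(1)$:*

- *if $\phi$ is satisfiable, some conjunction of $n_0/2$ positive main literals gains at least $2^{r(L-1-4/\gamma)}$;*
- *otherwise, every monomial gains less than $A$.*

**Proof.** Suppose that $\phi$ is satisfiable, and take the conjunction of the variables in a hitting set of size $n_0/2$. No hard example satisfies it. The expected number of positive examples that do is

$$P_*=M(1-p)^{n_0/2}\ge M2^{-pn_0}=M2^{-4r/\gamma},$$

which tends to infinity by (3). The expected number of soft examples that do is at most $P_*/4+1$. The gain has variance $O(P_*)$, so with probability $1-o(1)$ it is at least $P_*/2\ge2^{r(L-1-4/\gamma)}$.

Now suppose that $\phi$ is unsatisfiable. Fix a monomial $T$ without contradictory literals. Let $X$ and $Y$ count the positive and the negative examples satisfying $T$. We claim that

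$$\mathbb EX\le2^{-r/2}\qquad\text{or}\qquad\mathbb EY\ge2^{r-2}\,\mathbb EX.\tag{4}$$

A tag literal halves both expectations, so it suffices to prove (4) when there is none. If $T$ has $s$ positive and $z$ negative literals, then $\mathbb EX=M(1-p)^sp^z$. There are three cases.

- If $z>r$, then $\mathbb EX\le Mp^r\le2^{-r/2}$.
- If the positive literals miss some $C\in\mathcal C$, then setting $C$ to 0 cannot falsify $T$. The hard examples of $C$ give $\mathbb EY\ge2^r\,\mathbb EX$.
- Otherwise $z\le r$, and $s>(1/2+\gamma)n_0$ by Lemma 2. The soft examples give
$$\frac{\mathbb EY}{\mathbb EX}\ge\frac14\,\kappa^{s-n_0/2}\,2^{-z}\ge2^{\gamma pn_0/2-r-2}=2^{r-2}.$$

This proves (4). Under its first alternative,
$$\Pr[X\ge A]\le(\mathbb EX)^A\le2^{-4n_0}.$$
If the first alternative fails, then $\mathbb EY\ge2^{r/2-2}$, and independence gives

$$\Pr[X>Y]\le\mathbb E\,2^{X-Y}\le\exp(\mathbb EX-\mathbb EY/2)\le\exp(-\mathbb EY/4)\le2^{-4n_0}.$$

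A union bound over at most $3^{2n_0}$ monomials finishes the proof. $\square$

### 3.3. Third reduction: The offset gadget

As in [11], we move the default class by adding examples that monomials cannot exploit. We use a parity, which keeps the observations distinct.

Fix $0<\theta<\theta_2<1$, $\beta\in(0,1]$ and $\epsilon\in(0,\beta)$. Apply Lemma 2 with $\epsilon/2$ and some $\theta_1\in(\theta,\theta_2)$. Let $j$ be an integer with $N^{\theta_2}\le j\le\delta N$, where $\delta\le\epsilon/6$ is a small constant. Use $3j$ tag variables, so that $n\le(1+\epsilon)N$.

The function $p(1+\log(1/p))$ increases continuously from 0 on $(0,1/2)$. We may therefore choose a dyadic $p$, with $O(\log N)$ bits, such that

$$\beta j-2\log N\le r(L+1)\le\beta j-\log N.\tag{5}$$

If $\delta$ is small enough, this forces $L\ge2(2+4/\gamma)/\epsilon$. We also have $L=O(\log(N/j))$, hence $r=\Omega(j/\log(N/j))$. Thus (3) holds.

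Add the $2^j$ observations whose main variables are all 0 and whose tag lies in $\{0,1\}^j\times\{0\}^{2j}$. Label them by the parity of the tag. This leaves the lead unchanged, so $0\le D\le2^{r(L+1)}\le 2^{\beta j}$, while $2^j\le m\le2^j(1+1/N)$. The probability that two examples share a tag is $O(2^{-j})$.

A monomial meets the added cube in a subcube or not at all, and parity is balanced on every subcube of positive dimension. Hence no gain increases by more than 1. The conjunction in Lemma 3 is satisfied by no added example. By (5), the logarithm of its gain is at least

$$r(L+1)\Bigl(1-\frac{2+4/\gamma}{L+1}\Bigr)\ge(\beta j-2\log N)(1-\epsilon/2)\ge(\beta-\epsilon)\log m+\epsilon j/4.$$

When $\beta=1$, we can also prescribe any rational default error $u/v\in(0,1/2)$. The positive examples currently form a fraction $1/2-o(1)$ of the sample. Delete fewer than $u$ of the randomly drawn ones, so that the total number of positive examples is a multiple of $u$. Then add negative examples, with main variables 0 and unused tags, until the fraction is $u/v$. These steps increase no gain, cost the conjunction above less than $u$, and keep $m=\Theta(2^j)$. We have proved the following.

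**Lemma 4.** *Fix $0<\theta<\theta_2<1$ and $0<\epsilon<\beta\le1$. There are $\delta>0$ and a randomized algorithm with the following properties. Given a formula $\phi$ as in Lemma 2 and an integer $j\in[N^{\theta_2},\delta N]$, it runs in time $2^j\mathrm{poly}(N)$. With probability $1-o(1)$, it outputs a sample of distinct observations with*

$$n\le(1+\epsilon)N,\qquad m=\Theta(2^j),\qquad0\le D\le m^\beta,$$

*such that:*

- *if $\phi$ is satisfiable, then $g_*\ge m^{\beta-\epsilon}$;*
- *otherwise, $g_*\le A=O\bigl((N/j)\log(N/j)\bigr)$.*

*For $\beta=1$, the default error can be made equal to any fixed rational in $(0,1/2)$.*

In particular, when $\beta=1$ and $j$ is linear in $N$, the gap is between a gain of $m^{1-\epsilon}$ examples and a gain of constantly many.

### 3.4. An algorithm beyond the lead

The reductions rely on monomials with very negative gains. When the lead is small, such a monomial is useful, because its complement has a large positive gain. This suggests maximizing the absolute value of the gain.

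We allow arbitrary weights for this step, and count arithmetic operations on them. Let $\nu(x)$ be the weight of example $x$, with the sign of its label. Let $\nu(T)$ be the sum of $\nu(x)$ over the examples satisfying $T$, and put $V=\max_{T\in\mathcal M}|\nu(T)|$.

**Lemma 5.** *Suppose that $\nu(T)$ can be maximized exactly in time $B_0^n\mathrm{poly}(m,n)$, where $B_0>1$; this holds for $B_0=2$. Fix $\lambda\in(0,1)$, and put*

$$B=\lambda+(1-\lambda)B_0<B_0,\qquad a(\lambda)=\log_B\frac{1+\sqrt\lambda}{1-\sqrt\lambda}.$$

*Then a monomial $T$ with $|\nu(T)|\ge V/(4m^{a(\lambda)})$ can be found in time $B^n\mathrm{poly}(m,n)$.*

(Proof in Appendix A.2.) Notice that $a(\lambda)\to0$ as $\lambda\to0$. The proof guesses a few examples to lower a degree and then applies Chebyshev's extremal inequality. This pairing comes from Diakonikolas, Kane and Ren [3], who use it for improper learning with additive error. Here it shows that a constant fraction of the variables can be fixed at random, at a small multiplicative cost in $V$.

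### 3.5. Consequences

**Theorem 6** (Threshold for exhaustive search). *Fix $\beta\in[0,1]$ and $a\ge0$, and consider the samples with $0\le D\le m^\beta$.*

1. *If $a<\beta$, then $\mathcal M$ is not $(B,nm^a)$-approximable for any $B<2^\sigma$. For $\beta=1$, this holds even when $\mu_*(LS)$ is any fixed rational in $(0,1/2)$.*
2. *If $a>\beta$, then $\mathcal M$ is $(B,nm^a)$-approximable for some $B<2$. More precisely, for every $\lambda\in(0,1)$ it is $\bigl(2-\lambda,\ 4(n+D)m^{a(\lambda)}\bigr)$-approximable on all samples with $D\ge0$.*

*Hence, under (2) and for $a\ne\beta$, a base below 2 is achievable if and only if $a>\beta$.*

**Proof.** For the first part, suppose that $\mathcal M$ is $(B,nm^a)$-approximable. Fix $0<\theta<\theta_2<1$, and apply Lemma 4 with $j=\lceil N^{\theta_2}\rceil$ and $\epsilon<\beta-a$. If $\phi$ is satisfiable, the algorithm returns a gain of at least $m^{\beta-\epsilon-a}/n>A$. If not, no gain exceeds $A$. Since $m=2^{o(N)}$, constantly many repetitions decide satisfiability in time $B^{(1+\epsilon)N}2^{o(N)}$. This holds for every $\theta<1$ and arbitrarily small $\epsilon$, so $B\ge2^\sigma$.

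For the second part, we may assume that there is a positive example, since otherwise `false` is optimal. Put $\rho=m^{a(\lambda)}$. Lemma 5, with $B_0=2$ and $\nu(x)=\pm1$, gives $T$ with $|g(T)|\ge g_*/(4\rho)$. The complement of $T$ is a disjoint union of at most $n$ monomials, according to the first violated literal. Their gains sum to $-D-g(T)$.

Let $h$ be the best among these monomials, $T$ itself, and one memorized positive example. Whatever the sign of $g(T)$, we have $n\,g(h)+D\ge|g(T)|$. Since $g(h)\ge1$,

$$(n+D)\,g(h)\ge n\,g(h)+D\ge\frac{g_*}{4\rho}.$$

Finally, choose $\lambda$ with $a(\lambda)<a-\beta$. Then $4(n+D)\rho\le nm^a$ unless $m$ is bounded by a constant. In that case we solve the problem exactly, by trying the most specific monomial of each subset of positive examples. $\square$

For example, $\lambda=1/40$ gives ratio $4n\sqrt m$ in time $1.975^n\mathrm{poly}(m,n)$ when $\mu_*(LS)=1/2$. When $\mu_*(LS)=0.499$, assumption (2) excludes even ratio $nm^{0.999}$ in time $1.999^n\mathrm{poly}(m,n)$.

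We can also say how close polynomial-time algorithms must stay to the trivial exponential ratio, the point raised in [11].

**Corollary 7.** *Fix a rational $\mu\in(0,1/2)$, and consider the samples with negative default class and $\mu_*(LS)=\mu$.*

1. *Let $0<K<\eta<1$. No polynomial-time algorithm achieves ratio $2^{n^K}$, unless 3-SAT on $N$ variables can be solved in randomized time $O(2^{N^\eta})$.*
2. *For every $k>1$, ratio $2^{n/(k-1)}$ is achievable in time $m^k\mathrm{poly}(n)$.*
3. *For every $\epsilon\in(0,\sigma)$ and all sufficiently large $k$, ratio $2^{(\sigma-\epsilon)n/k}$ is not achievable in time $m^k\mathrm{poly}(n)$.*

(Proof in Appendix A.3.) Thus $\sigma>0$ already excludes every ratio $2^{o(n)}$ in polynomial time. Under (2), the best ratio in time $m^k\mathrm{poly}(n)$ is $2^{(1+o(1))n/k}$ as $k\to\infty$.

Nock and Nielsen read their results as supporting exhaustive search for weak hypotheses in boosting. Theorem 6 supports this when progress is measured against a default class with a constant-fraction lead. Boosting, however, usually measures the *edge* $|1/2-err_h(LS)|$, for which the conclusion is different.

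**Corollary 8.** *For arbitrary weights and every $\epsilon>0$, the largest edge of a monomial can be approximated within a factor $9m^\epsilon$ in time $B^n\mathrm{poly}(m,n)$, for some $B<2$.*

**Proof.** Let the weights sum to one, and put $\nu_0=\sum_x\nu(x)$. The edge of $h$ is $|\nu(h)-\nu_0/2|$, and that of `false` is $|\nu_0|/2$. Take $T$ from Lemma 5 with $a(\lambda)\le\epsilon$. Let $e$ be the larger of the edges of $T$ and `false`. Then $|\nu(T)|\le2e$, so every edge is at most $V+|\nu_0|/2\le8m^\epsilon e+e$. $\square$

## 4. Conclusion

The hardness found in [11] is the same at all fixed locations of the default class because they all have a lead linear in $m$. As the default error approaches $1/2$, the lead shrinks. Under (2), the range of ratios that require exhaustive search shrinks with it, up to factors $n$ and $m^\epsilon$.

Our reductions are randomized, and their samples have superpolynomial size in $n$. Such size is unavoidable for superpolynomial ratios, but we do not know whether the first part of Theorem 6 also holds for samples of polynomial size. The optimal base above the threshold also remains open.

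## Appendix A.

### A.1. Proof of Lemma 2

Fix a small $\epsilon_0>0$ with $(1-\epsilon_0)^{-2}<1+\epsilon$. Choose $c$ such that $c+1$ is a power of 2 and $\theta+3/(c+1)\le\theta_1$. Choose an integer $t$ with $(1-(c+1)^{-c})^t\le\epsilon_0$, and put $\tau=(c+1)^{-t}$. Let $q$ be the least power of $c+1$ that is at least $N^{1/(c+1)}$.

*The outer code.* Let $\mathcal L$ be the space of functions $\mathbb F_q^c\to\mathbb F_q$ whose restriction to every line agrees with a polynomial of degree less than $(1-\tau)q$. We first show that

$$\dim\mathcal L\ge(1-\epsilon_0)q^c.\tag{6}$$

The argument is that of [7]. Write exponents $e_1,\dots,e_c\in\{0,\dots,q-1\}$ in base $c+1$. For at least a fraction $1-\epsilon_0$ of these tuples, one of the $t$ leading positions holds the digit 0 in every $e_i$. Take such a tuple, and let $Q\ge\tau q$ be the place value of that position.

Restrict $\prod_iX_i^{e_i}$ to a line with parameter $y$. In characteristic 2, this gives a combination of powers $y^e$ with $e=\sum_ie_i'$, where the binary digits of $e_i'$ are dominated by those of $e_i$. Each $e_i'$ therefore also has digit 0 at place $Q$, and

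$$e\bmod(c+1)Q\le c(Q-1).$$

Write $e=e^-+qe^+$, with $0\le e^-<q$ and $e^+\le c-1$. Since $(c+1)Q$ divides $q$,

$$e^-\le q-(c+1)Q+c(Q-1)=q-Q-c.$$

On $\mathbb F_q$ we have $y^e=y^{e^-+e^+}$, and $e^-+e^+<q-Q\le(1-\tau)q$. So the product belongs to $\mathcal L$. These products are linearly independent functions, which proves (6).

Put $u=\lceil N/((1-\epsilon_0)q^c\log q)\rceil$ and $\Sigma=\mathbb F_q^u$. A *codeword* is a map $\mathbb F_q^c\to\Sigma$ whose $u$ components lie in $\mathcal L$. Gaussian elimination finds $\dim\mathcal L$ points at which the values of a codeword can be prescribed freely. By (6), these values hold at least $N$ bits. Store each variable of $\phi$ in a different one of these bits. Every codeword then defines an assignment, and every assignment comes from a codeword.

*The inner code.* Let $b$ be the least even integer that is at least $\log|\Sigma|/(1-\epsilon_0)$. Then $b=\Theta(N^{1/(c+1)})$. Choose $\xi\in(0,1/4)$ with $H(2\xi)\le\epsilon_0/2$, where $H$ is the binary entropy. A greedy search finds at least

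$$\binom b{b/2}2^{-H(2\xi)b}\ge2^{(1-\epsilon_0)b}\ge|\Sigma|$$

subsets of $[b]=\{1,\dots,b\}$ of size $b/2$, at pairwise Hamming distance greater than $2\xi b$. Assign a different one, $G(\alpha)$, to each $\alpha\in\Sigma$. Then

$$|G(\alpha)\cup G(\alpha')|>(1/2+\xi)b\qquad\text{for }\alpha\ne\alpha'.\tag{7}$$

*The instance.* The ground set is $\mathbb F_q^c\times[b]$. Its size is $n_0=(1+o(1))N/(1-\epsilon_0)^2$, which lies in $[N,(1+\epsilon)N]$.

A *window* is a nonempty set $W\subseteq\mathbb F_q^c$ of at most $q\max\{q,N^\theta\}$ points. A map $\psi:W\to\Sigma$ is *admissible* if it extends to a codeword and satisfies every clause whose variables are all stored in $W$. Write

$$S_\psi=\bigcup_{v\in W}\{v\}\times G(\psi(v)).$$

For each window $W$, put in $\mathcal C$ every subset of $W\times[b]$ that meets $S_\psi$ for all admissible $\psi$ on $W$. The set $W\times[b]$ itself qualifies, so $\mathcal C$ is nonempty. Extension to a codeword is a linear-algebra test. Enumerating all windows, maps and subsets takes time $2^{O(N^{\theta+3/(c+1)})}$.

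*Completeness.* Let $f$ be a codeword of a satisfying assignment. All its restrictions to windows are admissible. Hence $\bigcup_v\{v\}\times G(f(v))$ is a hitting set, of size $n_0/2$.

*Soundness.* Put $\gamma=\xi\tau/2$, and suppose that $S$ is a hitting set of size at most $(1/2+\gamma)n_0$. Every window $W$ has an admissible $\psi$ with $S_\psi\subseteq S$. Otherwise $(W\times[b])\setminus S$ would belong to $\mathcal C$ and be missed by $S$. Call such a $\psi$ *supported*.

In particular, $S$ has at least $b/2$ elements in each block $\{v\}\times[b]$. Call $v$ *clean* if it has at most $(1/2+\xi)b$. At most a fraction $\gamma/\xi=\tau/2$ of the points are not clean. By (7), all supported maps defined at a clean point take the same value there.

For any point $v$, the lines through $v$ partition the other points, and there are at least $q^{c-1}$ of these lines. One of them, $\ell_v$, therefore has at most $\tau q/2+1\le\tau q$ points that are not clean. Any two supported maps on windows containing $\ell_v$ agree at $(1-\tau)q$ or more of its points. By the degree bound they agree on all of $\ell_v$. Let $f(v)$ be their common value at $v$.

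For any line $\ell$, the set $\bigcup_{v\in\ell}\ell_v$ is a window. A supported map on it agrees with $f$ on $\ell$, so $f$ satisfies the degree bound on $\ell$. Thus $f$ is a codeword.

For any clause, the union of the $\ell_v$ over the points storing its variables is also a window. A supported map on it satisfies the clause and agrees with $f$ at those points. Thus the assignment of $f$ satisfies $\phi$. $\square$

### A.2. Proof of Lemma 5

We use two classical inequalities [12]. If a real polynomial $\Phi$ of degree at most $d$ satisfies $|\Phi|\le U$ on $[0,1-\lambda]$, then

$$|\Phi(1)|\le U\Bigl(\frac{1+\sqrt\lambda}{1-\sqrt\lambda}\Bigr)^d,\qquad\qquad|\Phi'|\le\frac{2d^2U}{1-\lambda}\ \text{ on }[0,1-\lambda].\tag{8}$$

The first follows from the extremal growth of Chebyshev polynomials. The second is Markov's inequality for derivatives.

*The algorithm.* Put $d=\lfloor\log_Bm\rfloor$ and $\rho=m^{a(\lambda)}$. Try every example $x_0$ as an anchor, and let $Z(x)$ be the set of variables on which $x$ differs from $x_0$.

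Enumerate all sequences of examples $x_1,\dots,x_t$, with $t\ge0$, in which each $Z(x_i)$ has more than $d$ elements outside the union of the preceding ones. Write $F_0=\bigcup_iZ(x_i)$. For each sequence and each

$$p\in\{(1-\lambda)i/(4n^2):0\le i\le4n^2\},$$

repeat the following $\lceil8\rho\rceil$ times.

1. Form a set $R$ by keeping each variable outside $F_0$ independently with probability $p$.
2. Maximize $|\nu(T)|$ over the monomials that have no literal in $F_0$ and that fix every variable outside $F_0\cup R$ to its value in $x_0$.

Return the monomial of largest $|\nu(T)|$ found.

For step 2, discard the examples that violate the fixed literals and project the others onto $R$, adding the signed weights of equal projections. Then call the exact algorithm on $\nu$ and on $-\nu$. If that algorithm is randomized, repetition makes its error negligible.

*Running time.* We have

$$\mathbb E\,B_0^{|R|}=(1-p+pB_0)^{n-|F_0|}\le B^{n-t(d+1)}\le B^nm^{-t}.$$

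For each anchor there are at most $m^t$ sequences of length $t$, and $t\le n$. The expected total time is therefore at most $B^n\mathrm{poly}(m,n)$. We stop after ten times this bound.

*Correctness.* Assume $V>0$. Let $T_*$ attain $V$, and let $F$ be the set of variables absent from it. Choose an anchor that satisfies $T_*$, so that $x$ satisfies $T_*$ exactly when $Z(x)\subseteq F$.

Among the enumerated sequences whose examples all satisfy $T_*$, take one that cannot be extended. Then $F_0\subseteq F$, and every example satisfying $T_*$ has $|Z(x)\setminus F_0|\le d$.

The monomial $T_R$ defined by $Z(x)\subseteq F_0\cup(F\cap R)$ is a candidate in step 2. Its expected value is

$$\Phi(p)=\mathbb E\,\nu(T_R)=\sum_{x\text{ satisfies }T_*}\nu(x)\,p^{|Z(x)\setminus F_0|}.$$

This polynomial has degree at most $\min\{d,n\}$, and $|\Phi(1)|=V$. By the first inequality in (8), the maximum of $|\Phi|$ on $[0,1-\lambda]$ is at least $V/\rho$. By the second, some value of $p$ that we try gives $|\Phi(p)|\ge V/(2\rho)$.

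Since $|\nu(T_R)|\le V$ always, for this $p$ we obtain

$$\Pr\bigl[|\nu(T_R)|\ge V/(4\rho)\bigr]\ge1/(4\rho).$$

All the trials for this $p$ fail with probability at most $e^{-2}$. The time limit is exceeded with probability at most $1/10$. The sum is less than $1/3$. $\square$

### A.3. Proof of Corollary 7

For the first part, choose $K<\theta_2<\eta$ and $0<\theta<\theta_2$. Apply Lemma 4 to a 3-CNF formula, with $\beta=1$, $\epsilon=1/2$ and $j=\lceil N^{\theta_2}\rceil$. If the formula is satisfiable, the algorithm returns a gain of at least $\sqrt m\,2^{-n^K}>A$. Satisfiability is therefore decided in time $2^{O(j)}=O(2^{N^\eta})$.

For the second part, use exhaustive search when $m^{k-1}\ge2^n$. Otherwise, memorize one positive example, which achieves ratio $m<2^{n/(k-1)}$.

For the third part, the definition of $\sigma$ gives $\theta\in(0,1)$ such that formulas of width $N^\theta$ cannot be decided in time $O(2^{(\sigma-\epsilon/4)N})$. Choose $\epsilon_1>0$ with

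$$(1-\epsilon_1)(\sigma-\epsilon/2)>(1+\epsilon_1)(\sigma-\epsilon).\tag{9}$$

Let $\delta$ be given by Lemma 4 for $\beta=1$, accuracy $\epsilon_1$ and some $\theta_2\in(\theta,1)$. For $k\ge1/\delta$, take $j=\lfloor(\sigma-\epsilon/2)N/k\rfloor$.

If the formula is satisfiable, an algorithm with the stated ratio returns a gain of at least $m^{1-\epsilon_1}2^{-(\sigma-\epsilon)n/k}$. By (9) this is $2^{\Omega(N)}$, whereas $A=O(1)$. Satisfiability would thus be decided in time

$$m^k\mathrm{poly}(N)\le2^{(\sigma-\epsilon/2)N}\mathrm{poly}(N),$$

contrary to the choice of $\theta$. $\square$
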